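# On the convergence rate of two-sided Gaussian sketch-and-project for multiterm tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sketch-and-project method with two independent Gaussian sketches of equal size, applied to a consistent t-product equation with any number of terms. We determine its convergence rate up to absolute constant factors, a polylogarithmic change of the sketch size, and an additive term that is exponentially small in that size. The expected projection is compared in both directions, in the Loewner order, with a ridge projection. Its ridge is a multiple of the identity plus a Kronecker sum of two low-rank matrices, and it solves explicit partial trace equations. No assumption is made on dimensions, rank or conditioning. The same ridge gives upper and lower error bounds for the randomized range finder with this sketch. Examples show that the spectrum alone does not determine the rate, and that the description can fail when the two sketch sizes are very different.

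## 1 Introduction

Let $\mathcal A_i\in\mathbb R^{m\times r\times l}$, $\mathcal B_i\in\mathbb R^{s\times n\times l}$ and $\mathcal C\in\mathbb R^{m\times n\times l}$. This paper concerns the consistent equation

$$\mathcal L(\mathcal X):=\sum_{i=1}^{p}\mathcal A_i*\mathcal X*\mathcal B_i=\mathcal C,\tag{1}$$

where $*$ is the t-product [2] and $\mathcal L\neq0$. Since $p$ is arbitrary, (1) includes Sylvester and Lyapunov equations and, for $l=1$, every linear matrix equation [4].

For $p=1$, Tang, Zhang and Li [1] introduced TESP, a two-sided form of sketch-and-project [3]. It compresses the equation from both sides and projects onto the solutions of the compressed equation. They bound its rate through the smallest eigenvalue of an expected projection. Bao et al. [5] treat the one-term matrix case, including sketches that are single Gaussian vectors. In both papers the projection is a Kronecker product of two one-sided projections. With several terms this factorization is generally lost.

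For unstructured Gaussian sketches, the expected projection is approximated by a ridge projection with a scalar ridge [7, 8]. Dereziński and Rebrova [6] prove sharp rates, with Loewner bounds in both directions under a stable rank assumption. These results use independent sketch columns, as do embedding bounds for Khatri–Rao sketches [12]. A two-sided sketch $S\otimes V$ has dependent columns. It is studied in [9, 10] for inputs that are themselves Kronecker products, and [10] observes that a scalar ridge is already inadequate there. Upper error bounds for Kronecker range finders appear in [11], and partial traces enter the analysis of tensor-structured randomness in [13, 14]. We know of no earlier description of the expected projection of a two-sided sketch for a general operator.

We give such a description. Let $F$ represent a Fourier slice of (1), put $Q=FF^H$, and let $P_\tau$ be the projection made by one step with two Gaussian sketches of size $\tau$. For each sufficiently large $h$ we construct a deterministic matrix

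$$\Lambda=\lambda I+\Lambda_1\otimes I+I\otimes\Lambda_2,\qquad \operatorname{rank}\Lambda_i\le h,$$

such that

$$\tfrac12\big(\mathbb E[P_{\tau_-}]-e^{-\tau_-}I\big)\preceq F^H(Q+\Lambda)^\dagger F\preceq 40\,\mathbb E[P_{\tau_+}],\qquad \tau_\pm\asymp h(\log h)^{\pm3}.\tag{2}$$

This holds for every $F$, with absolute constants. The second inequality gives a convergence guarantee, and the first shows that the guarantee is sharp up to the stated losses.

Several ideas in the proofs have precedents. We obtain $\Lambda$ from a log-determinant potential, in the spirit of operator scaling [15] and leverage score reweighting [16]. We interpolate exactly on a fixed subspace as in [17], and we track a recursion for expected residuals, an approach also used in [18]. The concentration estimates come from [19, 20].

Section 2 fixes notation. Section 3 presents the method and the main theorems, Section 4 treats special cases, and Section 5 concludes. The main proofs are in the appendix.

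## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the Moore–Penrose inverse, and $\lambda^+_{\min}$ for the smallest positive eigenvalue. The letter $C$ denotes absolute constants. For $M\succeq0$, put $\|x\|_M^2=x^HMx$, and let $\operatorname{dist}_M$ be the distance in this seminorm. Ranges are taken over $\mathbb C$. The map $\operatorname{vec}$ stacks rows, so $\operatorname{vec}(AXB)=(A\otimes B^T)\operatorname{vec}X$.

Let $\widehat{\mathcal A}_{(k)}$, $k=1,\dots,l$, be the frontal slices after a discrete Fourier transform along the third mode. The t-product multiplies corresponding slices, and the tensor transpose takes their conjugate transposes. For a real tensor, slices $k$ and $k'\equiv2-k\pmod l$ are complex conjugates.

A *Gaussian matrix* has independent real standard normal entries. As in [1], a *Gaussian tubal matrix* has a Gaussian first frontal slice and zeros elsewhere. All its Fourier slices equal that first slice.

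**Definition 1 (partial traces).** For $M$ acting on $\mathbb C^m\otimes\mathbb C^n$, put

$$M^{(1)}=\sum_{j=1}^n(I\otimes e_j)^TM(I\otimes e_j),\qquad M^{(2)}=\sum_{i=1}^m(e_i\otimes I)^TM(e_i\otimes I).$$

**Definition 2 (parallel sum).** For $Q,\Lambda\succeq0$, the matrix $Q:\Lambda\succeq0$ is defined by

$$\|x\|^2_{Q:\Lambda}=\min_u\big(\|x-u\|_Q^2+\|u\|_\Lambda^2\big).$$

Thus $Q:\Lambda\preceq Q$ and $Q:\Lambda\preceq\Lambda$, and $\|x\|^2_{Q:\Lambda}$ is upper semicontinuous in $\Lambda$. If $\Lambda\succ0$, the minimizer is linear in $x$ and $Q:\Lambda=\Lambda-\Lambda(Q+\Lambda)^{-1}\Lambda$.

**Lemma 1** ([19, Theorem 3.1 and (2.1)]). *Let $\mathfrak A$ be a set of complex matrices with Frobenius norms at most $d_F$ and spectral norms at most $d_2$. Let $\mathcal N(u)$ be its covering number at radius $u$ in the spectral norm, and put $\gamma=\int_0^{d_2}\sqrt{\log\mathcal N(u)}\,du$. If $g$ is a Gaussian vector and $\nu\ge1$, then with probability at least $1-10^{-3}e^{-\nu}$,*

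$$\sup_{A\in\mathfrak A}\big|\|Ag\|^2-\|A\|_F^2\big|\le C(\gamma+\sqrt\nu\,d_2)(\gamma+\sqrt\nu\,d_2+d_F).$$

**Lemma 2** (noncommutative Khintchine inequality [20]). *Let $X=\sum_i g_iX_i$, with fixed matrices $X_i$ and independent standard normal $g_i$. For every integer $q\ge1$,*

$$\mathbb E\operatorname{tr}(X^HX)^q\le(Cq)^q\max\big\{\operatorname{tr}(\mathbb E[X^HX])^q,\ \operatorname{tr}(\mathbb E[XX^H])^q\big\}.$$

## 3 The method and its convergence rate

### 3.1 TESP method for multiterm equations

Fix matrices $W_k\succ0$ with $W_{k'}=\overline{W_k}$, and put

$$\|\mathcal X\|_W^2=\frac1l\sum_{k=1}^l\|\operatorname{vec}\widehat{\mathcal X}_{(k)}\|_{W_k}^2.$$

The weighted norms of [1] correspond to Kronecker products $W_k$. Define

$$L_k=\sum_{i=1}^p(\widehat{\mathcal A}_i)_{(k)}\otimes(\widehat{\mathcal B}_i)_{(k)}^T,\qquad F_k=L_kW_k^{-1/2},\qquad Q_k=F_kF_k^H.$$

Each step draws independent Gaussian tubal matrices $\mathcal S,\mathcal V$ and sets

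$$\mathcal X^{t+1}=\arg\min\big\{\|\mathcal X-\mathcal X^t\|_W:\ \mathcal S^T*(\mathcal L(\mathcal X)-\mathcal C)*\mathcal V=0\big\}.$$

This problem separates over the Fourier slices, which gives the following algorithm.

> **Algorithm 1** (Gaussian TESP for (1)). Put $x_k=\operatorname{vec}\widehat{\mathcal X}^0_{(k)}$. For $t=0,1,\dots$:
>
> 1. Draw independent Gaussian $S\in\mathbb R^{m\times\tau}$ and $V\in\mathbb R^{n\times\zeta}$, and put $\Omega=S\otimes V$.
> 2. For each $k$, set $x_k\leftarrow x_k-W_k^{-1}L_k^H\Omega(\Omega^TQ_k\Omega)^\dagger\Omega^T(L_kx_k-\operatorname{vec}\widehat{\mathcal C}_{(k)})$.
>
> The inverse Fourier transform recovers $\mathcal X^{t+1}$.

Let $\mathcal X^\star$ be the solution nearest to $\mathcal X^0$ in $\|\cdot\|_W$. The errors $\xi_k^t=W_k^{1/2}\operatorname{vec}(\widehat{\mathcal X}^t_{(k)}-\widehat{\mathcal X}^\star_{(k)})$ lie in $\operatorname{Range}F_k^H$ and satisfy

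$$\xi_k^{t+1}=(I-P_k)\xi_k^t,\qquad P_k=F_k^H\Omega(\Omega^TQ_k\Omega)^\dagger\Omega^TF_k.\tag{3}$$

We now drop the slice index. Thus $F$ is any complex matrix with $mn$ rows, $Q=FF^H$, and $P$ is the orthogonal projector onto $\operatorname{Range}(F^H\Omega)$.

### 3.2 Kronecker ridges

A *Kronecker ridge* is a triple $(\lambda,\Lambda_1,\Lambda_2)$, where $\lambda\ge0$ and $\Lambda_1,\Lambda_2\succeq0$ have orders $m,n$. We refer to it by the matrix $\Lambda$, where

$$\Lambda=\lambda I+\Lambda_1\otimes I+I\otimes\Lambda_2,\qquad P_\Lambda=F^H(Q+\Lambda)^\dagger F.$$

When $\lambda>0$, put

$$K_i=\lambda I+\Lambda_i,\qquad N=\Lambda^{-1}-(Q+\Lambda)^{-1},\qquad d(\Lambda)=\operatorname{tr}(\Lambda N)=\operatorname{tr}\big(Q(Q+\Lambda)^{-1}\big).$$

Then $0\preceq N\preceq\Lambda^{-1}$ and $Q:\Lambda=\Lambda N\Lambda$.

**Definition 3.** Let $a\ge1$. A Kronecker ridge with $\lambda>0$ is *$a$-admissible* if

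$$\operatorname{rank}\Lambda_i\le a,\qquad N^{(i)}\preceq aK_i^{-1}\quad(i=1,2),\qquad d(\Lambda)\le a^2.$$

**Definition 4.** Let $1\le h\le a$ and $\varepsilon>0$. A Kronecker ridge with $\lambda\ge\varepsilon$ is *$(a,h,\varepsilon)$-balanced* if

$$N^{(i)}\preceq aK_i^{-1},\qquad (aK_i^{-1}-N^{(i)})\Lambda_i=0\quad(i=1,2),\qquad d(\Lambda)\le ah,\tag{4}$$

with $d(\Lambda)=ah$ whenever $\lambda>\varepsilon$. A limit of such triples along a sequence $\varepsilon\to0$ is called *$(a,h)$-balanced*.

An $(a,h)$-balanced ridge with $\lambda>0$ is simply a solution of (4) with $d(\Lambda)=ah$. The limit serves only to include the case $\lambda=0$.

**Lemma 3.** *For all $Q\succeq0$, $1\le h\le a$ and $\varepsilon>0$, an $(a,h,\varepsilon)$-balanced ridge exists. Every such ridge is $a$-admissible and satisfies*

$$\operatorname{rank}\Lambda_i\le h,\qquad \|\Lambda_i\|\le\frac{\max(m,n)\|Q\|}{a},\qquad \lambda\le\max\Big\{\varepsilon,\frac{\operatorname{tr}Q}{ah}\Big\}.$$

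*In particular, an $(a,h)$-balanced ridge exists.*

The results below hold for any balanced ridge, so uniqueness is not needed. The algorithm does not compute the ridge.

### 3.3 Convergence analysis

The analysis rests on two lemmas. The first says that an admissible ridge bounds the error of approximation from the range of the sketch.

**Lemma 4.** *Let $\Lambda$ be $a$-admissible and $\min(\tau,\zeta)\ge\lceil13a\rceil\lceil\log_2(320a^2)\rceil$. There is an event $\mathcal G$ of probability at least $0.95$ such that, for every $x$,*

$$\mathbb E\big[1_{\mathcal G}\operatorname{dist}_Q^2(x,\operatorname{Range}\Omega)\big]\le8\|x\|^2_{Q:\Lambda}.$$

For $h\ge2$, define

$$a_h=C_0h\log^2h,\qquad \tau_-=\Big\lfloor\frac{h}{C_1\log^3h}\Big\rfloor,\qquad \tau_+=\lceil C_1h\log^3h\rceil.\tag{5}$$

Here $C_0\ge500$ and then $C_1\ge10$ are fixed as sufficiently large absolute constants. The second lemma says that a smaller sketch of $Q$ already dominates the sketch of a balanced ridge.

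**Lemma 5.** *Let $\Lambda$ be $(a_h,h)$-balanced and $1\le\tau,\zeta\le\tau_-$. With probability at least $1-e^{-\tau_-}/100$,*

$$\Omega^T(Q:\Lambda)\Omega\succeq\frac{a_h}{2}\big(h\lambda I+S^T\Lambda_1S\otimes I+I\otimes V^T\Lambda_2V\big).\tag{6}$$

**Theorem 1.** *There is an absolute constant $C_2$ such that, if $\Lambda$ is $a$-admissible and $\min(\tau,\zeta)\ge C_2a\log(2a)$, then $\mathbb E[P]\succeq P_\Lambda/40$.*

Our main result shows that this criterion is nearly optimal for every operator.

**Theorem 2.** *Let $F$ be arbitrary, let $h\ge2$, and let $\Lambda$ be $(a_h,h)$-balanced.*

1. *If $\min(\tau,\zeta)\ge\tau_+$, then $\mathbb E[P]\succeq P_\Lambda/40$.*
2. *If $\max(\tau,\zeta)\le\tau_-$, then $\mathbb E[P]\preceq2P_\Lambda+e^{-\tau_-}I$.*

**Remark 1.** Suppose $Q\ne0$ and put $\kappa=\|Q\|/\lambda_{\min}^+(Q)$. Lemma 3 gives $\|Q+\Lambda\|\le4mn\|Q\|$, so $\lambda^+_{\min}(P_\Lambda)\ge1/(4mn\kappa)$. Both $P$ and $P_\Lambda$ vanish on $\ker F$. Hence part 2 gives the purely multiplicative bound $\mathbb E[P]\preceq3P_\Lambda$ when $\tau_-\ge\log(4mn\kappa)$.

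**Theorem 3.** *Let $h\ge2$. For each $k$ with $F_k\ne0$, choose an $(a_h,h)$-balanced ridge $\Lambda^{[k]}$ for $Q_k$, and put*

$$\mu_h=\min_k\lambda^+_{\min}\big(F_k^H(Q_k+\Lambda^{[k]})^\dagger F_k\big).$$

*If $\min(\tau,\zeta)\ge\tau_+$, then for every $\mathcal X^0$ and $t$, Algorithm 1 satisfies*

$$\mathbb E\|\mathcal X^t-\mathcal X^\star\|_W^2\le(1-\mu_h/40)^t\,\|\mathcal X^0-\mathcal X^\star\|_W^2.$$

*If $\max(\tau,\zeta)\le\tau_-$, then there is an $\mathcal X^0\ne\mathcal X^\star$ such that, for every $t\ge1$,*

$$\mathbb E\|\mathcal X^t-\mathcal X^\star\|_W^2\ge\max\{0,\,1-2\mu_h-e^{-\tau_-}\}^{2t}\,\|\mathcal X^0-\mathcal X^\star\|_W^2.$$

The matrix $PF^H$ is also the randomized range finder approximation of $F^H$ with test matrix $S\otimes V$. Such approximations arise in Tucker compression of third-order tensors [11].

**Theorem 4.** *In the setting of Theorem 2, each of the following holds with probability at least $0.9$:*

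$$\begin{aligned}\|(I-P)F^H\|_F^2&\le160\operatorname{tr}(Q:\Lambda)&&\text{if }\min(\tau,\zeta)\ge\tau_+,\\ \|(I-P)F^H\|_F^2&\ge\tfrac12\operatorname{tr}(Q:\Lambda)&&\text{if }\max(\tau,\zeta)\le\tau_-.\end{aligned}$$

## 4 Some special cases

### 4.1 Comparison with unstructured sketches

The scalar ridge associated with an unstructured Gaussian sketch of $a^2$ columns solves $\operatorname{tr}(Q(Q+\lambda I)^{-1})=a^2$ [7, 8]. For every operator, a two-sided sketch attains the corresponding bound on a subspace of small codimension.

**Corollary 1.** *Let $a\ge1$ and $\lambda>0$ satisfy $\operatorname{tr}(Q(Q+\lambda I)^{-1})\le a^2$, and let $\min(\tau,\zeta)\ge C_2a\log(2a)$. Then $v^H\mathbb E[P]v\ge v^HP_{\lambda I}v/40$ on a subspace of codimension at most $a(m+n)$.*

*Proof.* Take an $(a,a,\lambda)$-balanced ridge $\Lambda$. Its scalar part equals $\lambda$, since a larger one would give $d(\Lambda)<a^2$, contrary to Definition 4. Thus $\operatorname{rank}(\Lambda-\lambda I)\le a(m+n)$. If $(\Lambda-\lambda I)(Q+\lambda I)^{-1}Fv=0$, then $P_\Lambda v=P_{\lambda I}v$. Now apply Theorem 1. ∎

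In the rest of this section $l=1$, $m=n$, $L_1\succ0$ and $W_1=L_1$. Then $Q=L_1$ and $F=Q^{1/2}$.

### 4.2 The spectrum does not determine the rate

Let $\zeta=\tau$ be large, $j=2\tau+1<n$ and $\kappa>0$. The matrices

$$Q=I+\kappa\sum_{i\le j}e_ie_i^T\otimes e_1e_1^T,\qquad Q'=I+\kappa\sum_{i\le j}e_ie_i^T\otimes e_ie_i^T$$

have the same spectrum.

For $Q$, take $v=e_n\otimes e_1$. Let $S_j$ consist of the first $j$ rows of $S$, and let $g^T$ be its last row. Keeping only the $\kappa$-term of $Q$ gives

$$\lambda_{\min}(\mathbb E[P])\le\mathbb E\max_{y\in\operatorname{Range}\Omega}\frac{|v^Ty|^2}{\|y\|_Q^2}\le\frac{\mathbb E[g^T(S_j^TS_j)^{-1}g]}{\kappa}=\frac1\kappa.$$

For $Q'$, take $a=\tau/(C\log\tau)$ with $C$ large, and $\Lambda=\lambda I$ with $\lambda=2n^2/a^2$. Then $\lambda N^{(i)}\preceq(1+n/\lambda)I\preceq aI$ and $d(\Lambda)\le j+a^2/2\le a^2$. Theorem 1 gives $\lambda_{\min}(\mathbb E[P])\ge a^2/(120n^2)$ for every $\kappa$.

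### 4.3 Sylvester equations

**Corollary 2.** *Consider $AX+XB=C$, where $A,B$ are symmetric positive definite with eigenvalues $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$. Let $1\le j\le n/2$ be an integer, and put $\sigma=\sum_{i>j}(\alpha_i+\beta_i)$. If $\min(\tau,\zeta)\ge3C_2j\log(6j)$, then*

$$\lambda_{\min}(\mathbb E[P])\ge\frac{j^2(\alpha_n+\beta_n)}{100\,n\sigma}.$$

*Proof.* Let $\Lambda_1,\Lambda_2$ be $n/j$ times the best rank-$2j$ approximations of $A,B$, and let $\lambda=n\sigma/j^2$. In the product eigenbasis, $Q$ and $\Lambda$ are diagonal. For $i>2j$ we have $\alpha_i,\beta_i\le\sigma/j$, so every diagonal entry of $Q\Lambda^{-1}$ is at most $2j/n$. Since $N\preceq Q\Lambda^{-2}$, this gives $N^{(i)}\preceq2jK_i^{-1}$. Also $d(\Lambda)\le\operatorname{tr}(Q\Lambda^{-1})\le4j^2+n\sigma/\lambda=5j^2$. Hence $\Lambda$ is $3j$-admissible.

We have $\Lambda\preceq(n/j)Q+\lambda I$ and $\lambda/(\alpha_n+\beta_n)\ge n/j\ge2$. Therefore $\lambda_{\min}(P_\Lambda)\ge2(\alpha_n+\beta_n)/(5\lambda)$, and Theorem 1 applies. ∎

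The bound does not involve the $j$ largest eigenvalues of $A$ and $B$, although these affect at least $jn$ eigenvalues of $Q$.

### 4.4 Very different sketch sizes

One might hope to fix $\zeta$ and describe the dependence on $\tau$ by Kronecker ridges. This is impossible in general. Let $\zeta=n\ge2$ and $Q=\Pi_-+\varepsilon\Pi_+$, where $\Pi_+$ and $\Pi_-$ project onto the symmetric and skew-symmetric matrices.

**Proposition 1.** *For sufficiently small $\varepsilon>0$, the following holds. Suppose a Kronecker ridge satisfies $\mathbb E[P]\preceq2P_\Lambda+I/(n(n+2))$ at $\tau=1$. Then $\mathbb E[P]\succeq P_\Lambda/40$ fails for every $\tau<(n-1)/160$.*

*Proof.* If $g$ is a column of $S$, the range of $P$ contains $g\otimes g$. For a symmetric unit vector $v$, it follows that

$$v^H\mathbb E[P]v\ge\mathbb E\frac{|v^H(g\otimes g)|^2}{\|g\|^4}\ge\frac2{n(n+2)}.$$

The hypothesis then gives $v^H(Q+\Lambda)^{-1}v\ge1/\delta$ for all such $v$, where $\delta=2n(n+2)\varepsilon$. By the Schur complement formula, each such $v$ admits a skew-symmetric $u$ with $\|v+u\|^2_{Q+\Lambda}\le\delta$. Thus $\|u\|^2\le\delta$ and $\|v\|_\Lambda^2\le2\delta(1+\operatorname{tr}\Lambda)$.

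Every Kronecker ridge satisfies $\operatorname{tr}(\Pi_+\Lambda)=\frac{n+1}{2n}\operatorname{tr}\Lambda$. Summing over an orthonormal basis of symmetric matrices therefore gives $\operatorname{tr}\Lambda\le4n^2\delta(1+\operatorname{tr}\Lambda)$, so $\operatorname{tr}\Lambda\le1$ for small $\varepsilon$. Then $Q+\Lambda\preceq2I$ and $\operatorname{tr}P_\Lambda\ge n(n-1)/4$, whereas $\operatorname{tr}P\le\tau n$. ∎

## 5 Conclusion

With two Gaussian sketches of equal size, the progress of TESP on any consistent equation (1) is described by the Kronecker ridge (4), up to the losses in (2). We have not optimized the constants. We do not know whether the logarithms in (5) or the additive term in Theorem 2 are necessary. Row and column sampling and adaptive sketches are not covered by these results.

## Appendix A. Proofs for theoretical results

### A.1 Existence of balanced ridges

**Proof of Lemma 3.** Write $\Lambda_i=\lambda Z_i$, and minimize

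$$\Phi=\log\frac{\det(Q+\Lambda)}{\det\Lambda}+a\log\det(I+Z_1)+a\log\det(I+Z_2)+ah\log\lambda$$

over $Z_i\succeq0$ and $\lambda\ge\varepsilon$. The first term is nonnegative, so the sublevel sets are compact and a minimizer exists. The gradient in $Z_i$ is $\lambda(aK_i^{-1}-N^{(i)})$, and $\lambda\,\partial_\lambda\Phi=ah-d(\Lambda)$. The first-order optimality conditions are exactly Definition 4.

Now take any $(a,h,\varepsilon)$-balanced ridge. By (4),

$$N^{(i)}u=aK_i^{-1}u\qquad\text{for }u\in\operatorname{Range}\Lambda_i.\tag{7}$$

Let $J$ be the orthogonal projector onto $\operatorname{Range}\Lambda_1$. Since $K_1J\otimes I\preceq\Lambda$,

$$a\operatorname{rank}\Lambda_1=\operatorname{tr}(N^{(1)}K_1J)\le\operatorname{tr}(N\Lambda)\le ah.$$

The same holds for $\Lambda_2$, so the ridge is $a$-admissible.

Next, $N\preceq\Lambda^{-1}Q\Lambda^{-1}\preceq\|Q\|K_1^{-2}\otimes I$, because $\Lambda\succeq K_1\otimes I$ and these two matrices commute. If $\Lambda_1\ne0$, applying (7) to its top eigenvector gives $a/\|K_1\|\le n\|Q\|/\|K_1\|^2$. This bounds $\|\Lambda_1\|$, and $\Lambda_2$ is treated likewise. If $\lambda>\varepsilon$, then $ah=d(\Lambda)\le\operatorname{tr}Q/\lambda$. These bounds provide a convergent subsequence as $\varepsilon\to0$. ∎

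### A.2 Approximation from the range of the sketch

**Lemma 6.** *Let $\mathsf U\subset\mathbb R^m$ have dimension $w$, and let $G\in\mathbb R^{m\times b}$ be Gaussian with $b\ge w+2$. There is a real matrix $\Delta=\Delta(G)$ with $\mathbb E[\Delta]=0$ and $\operatorname{Range}(I+\Delta)\subset\operatorname{Range}G$ such that, for every $q\ge1$ and every $T\succeq0$ on $\mathbb C^m\otimes\mathbb C^q$,*

$$\mathbb E\big[(\Delta\otimes I)^TT(\Delta\otimes I)\big]\preceq\frac{2}{b-w-1}\,I\otimes(ETE)^{(2)}.$$

*Here $E$ is the orthogonal projector onto $\mathsf U^\perp\otimes\mathbb C^q$.*

*Proof.* Let the columns of $U$ and $U_\perp$ be orthonormal bases of $\mathsf U$ and $\mathsf U^\perp$. Put $G_1=U^TG$ and $G_2=U_\perp^TG$. Let the columns of $Z$ be an orthonormal basis of $\ker G_1$, and put $G_3=G_2Z$. Define

$$I+\Delta=G\Big(G_1^\dagger U^T+\frac{ZG_3^TU_\perp^T}{b-w}\Big).$$

Then

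$$\Delta=U_\perp G_2G_1^\dagger U^T+U_\perp\Big(\frac{G_3G_3^T}{b-w}-I\Big)U_\perp^T.$$

Given $G_1$, the two summands are independent and centered, because $Z^TG_1^\dagger=0$.

If a real matrix $Y$ has centered uncorrelated entries of variance one, then $\mathbb E[(Y\otimes I)^TM(Y\otimes I)]=I\otimes M^{(2)}$. The entries of $G_2G_1^\dagger$ are uncorrelated with variance $1/(b-w-1)$, since $\mathbb E[(G_1G_1^T)^{-1}]=I/(b-w-1)$. So the first summand contributes $UU^T\otimes(ETE)^{(2)}/(b-w-1)$.

The matrix $G_3G_3^T/(b-w)-I$ has the same covariances as $(Y+Y^T)/\sqrt{2(b-w)}$. By the inequality $\|x+y\|_M^2\le2\|x\|_M^2+2\|y\|_M^2$, the second summand contributes at most $2U_\perp U_\perp^T\otimes(ETE)^{(2)}/(b-w)$. Adding the two contributions proves the lemma. ∎

**Proof of Lemma 4.** Put $b=\lceil13a\rceil$, $L=\lceil\log_2(320a^2)\rceil$, $M=2^L$ and $T_\theta=Q:(\theta\Lambda)$. For $\theta\ge1$ we have $T_\theta\preceq\theta T_1$ and $T_\theta\preceq Q$.

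*Step 1: one pair of blocks.* Let $\mathsf U_i$ be spanned by the real and imaginary parts of the vectors in $\operatorname{Range}\Lambda_i$, so $\dim\mathsf U_i\le2a$. Apply Lemma 6 to $b$ columns of $S$ and to $b$ columns of $V$. This gives independent $\Delta_1,\Delta_2$ and projectors $E_1,E_2$, and the constant in the lemma is at most $1/(5a)$. Put

$$\Delta=(I+\Delta_1)\otimes(I+\Delta_2)-I=\Delta_1\otimes I+I\otimes\Delta_2+\Delta_1\otimes\Delta_2.$$

Then $\operatorname{Range}(I+\Delta)\subset\operatorname{Range}\Omega$, and the three summands are centered and mutually uncorrelated.

We have $T_1=\Lambda N\Lambda$, $E_1\Lambda=(I\otimes K_2)E_1$ and $E_1E_2\Lambda=\lambda E_1E_2$. Admissibility therefore gives

$$(E_1T_1E_1)^{(2)}\preceq K_2N^{(2)}K_2\preceq aK_2,\qquad \operatorname{tr}(E_1E_2T_1E_2E_1)\le\lambda^2\operatorname{tr}N\le\lambda a^2,$$

and likewise $(E_2T_1E_2)^{(1)}\preceq aK_1$. Apply Lemma 6 once to each of the first two summands and twice to the third. The result is

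$$\mathbb E[\Delta^TT_1\Delta]\preceq\tfrac15I\otimes K_2+\tfrac15K_1\otimes I+\tfrac1{25}\lambda I\preceq\tfrac12\Lambda.\tag{8}$$

*Step 2: iteration.* Set $x_0=x$. Given $x_j$, put $\theta=2^j$ and let $u$ minimize $\|x_j-u\|_Q^2+\theta\|u\|_\Lambda^2$. Build $\Delta$ from unused columns of $S$ and $V$, and set $x_{j+1}=x_j-(I+\Delta)u$. By (8),

$$\mathbb E\big[\|x_{j+1}\|^2_{T_{2\theta}}\mid x_j\big]=\|x_j-u\|^2_{T_{2\theta}}+\mathbb E_\Delta\|\Delta u\|^2_{T_{2\theta}}\le\|x_j-u\|_Q^2+\theta\|u\|_\Lambda^2=\|x_j\|^2_{T_\theta}.$$

Thus $x_L=Rx$ for a random linear map $R$ satisfying

$$\operatorname{Range}(I-R)\subset\operatorname{Range}\Omega,\qquad \mathbb E\|Rx\|^2_{T_M}\le\|x\|^2_{T_1}\le\|x\|_\Lambda^2.\tag{9}$$

*Step 3: passing from $T_M$ to $Q$.* Diagonalize the form $Q$ in a $\Lambda$-orthonormal basis $(u_i)$, with values $\rho_i$. In this basis $T_M$ has values $M\rho_i/(M+\rho_i)$. Let $\mathsf U$ be spanned by the $u_i$ with $\rho_i>M$, and let $J$ be the $\Lambda$-orthogonal projector onto $\mathsf U$. Since $\sum_i\rho_i/(1+\rho_i)=d(\Lambda)\le a^2$, we have $\dim\mathsf U\le2a^2$. For every $y$,

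$$\|Jy\|_\Lambda\le\sqrt{2/M}\,\|y\|_{T_M},\qquad \|(I-J)y\|_Q\le\sqrt2\,\|y\|_{T_M}.$$

Let $\mathcal G$ be the event $\sum_{u_i\in\mathsf U}\|Ru_i\|_{T_M}^2\le M/8$. By (9) and Markov's inequality, it fails with probability at most $16a^2/M\le0.05$.

On $\mathcal G$ we have $\|Ru\|_{T_M}\le\sqrt{M/8}\,\|u\|_\Lambda$ for $u\in\mathsf U$. Hence $JR$ has $\Lambda$-norm at most $1/2$ on $\mathsf U$. There is therefore a $u\in\mathsf U$ with

$$u-JRu=JRx,\qquad \|u\|_\Lambda\le2\sqrt{2/M}\,\|Rx\|_{T_M}.$$

The vector $y=Rx+Ru-u$ satisfies $x-y\in\operatorname{Range}\Omega$ and $Jy=0$. Consequently $y=(I-J)(Rx+Ru)$, and

$$\operatorname{dist}_Q(x,\operatorname{Range}\Omega)\le\|y\|_Q\le\sqrt2\big(\|Rx\|_{T_M}+\|Ru\|_{T_M}\big)\le2\sqrt2\,\|Rx\|_{T_M}.$$

Squaring and using (9) completes the proof. ∎

**Proof of Theorem 1.** Fix $v$ with $z=Fv\ne0$, scaled so that $v^HP_\Lambda v=1$. Put $x=(Q+\Lambda)^{-1}z$. Then $z^Hx=\|x\|_Q^2+\|x\|_\Lambda^2=1$.

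For $\beta>16$, replace $Q$ by $Q+\beta zz^H$. This adds to $N$ a rank-one matrix $ww^H\preceq\Lambda^{-1}\preceq K_1^{-1}\otimes I$. Thus $\|(K_1^{1/2}\otimes I)w\|\le1$, which gives $(ww^H)^{(1)}\preceq K_1^{-1}$. The same holds in the second factor, and $w^H\Lambda w\le1$. So $\Lambda$ is $(a+1)$-admissible for $Q+\beta zz^H$.

For large $C_2$, Lemma 4 applies to this matrix. By Markov's inequality, with probability at least $0.45$ some $y\in\operatorname{Range}\Omega$ satisfies

$$\|x-y\|_Q^2+\beta|z^H(x-y)|^2\le16\|x\|_\Lambda^2.$$

Then $|z^Hy|\ge1-4/\sqrt\beta$ and $\|y\|_Q\le\|x\|_Q+4\|x\|_\Lambda\le\sqrt{17}$. Since $F^Hy\in\operatorname{Range}P$, we have $v^HPv\ge|z^Hy|^2/\|y\|_Q^2$. Taking expectations and letting $\beta\to\infty$ gives $v^H\mathbb E[P]v\ge0.45/17>1/40$. ∎

### A.3 The lower bound on the sketched matrix

**Lemma 7.** *Let $G\in\mathbb R^{k\times\tau}$ be Gaussian, and let $B$ be a linear map defined on $\mathbb C^k\otimes\mathbb C^q$. Let $\nu\ge\tau+q$, and put $\Sigma=(B^HB)^{(2)}$ and $\beta=\|B\|^2\nu\log^2\nu$. With probability at least $1-10^{-3}e^{-\nu}$,*

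$$\|(G\otimes I)^TB^HB(G\otimes I)-I\otimes\Sigma\|\le C\big(\sqrt{\beta\|\Sigma\|}+\beta\big).$$

*Proof.* For $Y\in\mathbb C^{\tau\times q}$ with $\|Y\|_F\le1$, define $A_Y$ by $A_Y\operatorname{vec}G=B\operatorname{vec}(GY)$. Then

$$\|A_Y\|_F^2=\|\operatorname{vec}Y\|^2_{I\otimes\Sigma}\le\|\Sigma\|,\qquad \|A_Y-A_{Y'}\|\le\|B\|\,\|Y-Y'\|.$$

For $u\le1$, the logarithm of the covering number of this Frobenius ball, in the spectral norm, is at most

$$C\min\{\nu/u^2,\ \nu^2\log(3/u)\}.$$

The first bound is the dual Sudakov inequality [21], since a $\tau\times q$ Gaussian matrix has expected norm $O(\sqrt\nu)$. The second is the volume bound. Splitting the entropy integral at $u=1/\nu$ gives $\gamma\le C\|B\|\sqrt\nu\log\nu$. Now apply Lemma 1. ∎

**Proof of Lemma 5.** By passing to principal submatrices, we may assume $\tau=\zeta=\tau_-$. Write $a=a_h$. First let $\Lambda$ be $(a,h,\varepsilon)$-balanced, and divide $Q,\Lambda,\varepsilon$ by $\lambda$ so that $\lambda=1$. Put $\mathsf U_i=\operatorname{Range}\Lambda_i$. Then $\dim\mathsf U_i\le h$ and

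$$N\preceq K_1^{-1}\otimes I\preceq I,\qquad N\preceq I\otimes K_2^{-1},\qquad \|N^{(i)}\|\le a,\qquad \operatorname{tr}N\le ah.$$

For $c\in\mathbb C^\tau\otimes\mathbb C^\tau$, define

$$c_0=\sqrt h\,c,\qquad c_1=(K_1^{-1/2}\Lambda_1S\otimes I)c,\qquad c_2=(I\otimes K_2^{-1/2}\Lambda_2V)c,$$

$$y_0=h^{-1/2}(S\otimes V)c_0,\qquad y_1=(K_1^{1/2}\otimes V)c_1,\qquad y_2=(S\otimes K_2^{1/2})c_2.$$

Then $\Lambda\Omega c=y_0+y_1+y_2$, so $\|\Omega c\|_{Q:\Lambda}=\|y_0+y_1+y_2\|_N$. Also put

$$q_1=c^H(S^T\Lambda_1K_1^{-1}S\otimes I)c,\qquad q_2=c^H(I\otimes V^T\Lambda_2K_2^{-1}V)c,\qquad \Theta=a\sum_{i=0}^2\|c_i\|^2.$$

Fix a small absolute $\eta>0$. We choose $C_0$ in terms of $\eta$, and then $C_1$. The constants in $O(\cdot)$ depend on none of these, and all estimates hold simultaneously for every $c$.

*Step 1: scalar estimates.* Let $0\preceq M\preceq I$ and $\operatorname{tr}M\le h$. For large $C_1$, Lemma 7 with $q=1$ and $\nu=2\tau$ gives $\|G^TMG-(\operatorname{tr}M)I\|\le\eta h$. Apply this to $M=N^{(i)}/a$ and to $M=\Lambda_iK_i^{-1}$. We obtain

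$$\|V^TN^{(2)}V-(\operatorname{tr}N)I\|\le\eta ah,\qquad aq_i=a\operatorname{tr}(\Lambda_iK_i^{-1})\|c\|^2+O(\eta\Theta),\tag{10}$$

together with the analogous bound for $S^TN^{(1)}S$.

*Step 2: the pair $y_1,y_2$.* Stack $S$ above $V$ to form one Gaussian matrix $G$. On $(\mathbb C^m\oplus\mathbb C^n)\otimes(\mathsf U_1\oplus\mathsf U_2)$, define

$$B\big((f\oplus g)\otimes(u_1\oplus u_2)\big)=N^{1/2}\big(K_1^{1/2}u_1\otimes g+f\otimes K_2^{1/2}u_2\big).$$

This map is a sum of two contractions acting on orthogonal subspaces, so $\|B\|^2\le2$. By (7), $\Sigma=aI$. After exchanging the two factors of $c_1$, the map $B(G\otimes I)$ sends $(c_1,c_2)$ to $N^{1/2}(y_1+y_2)$.

Apply Lemma 7 with $\nu=3h$. Here $\beta\le Ca/C_0$, so for large $C_0$,

$$\|y_1+y_2\|_N^2=a\|c_1\|^2+a\|c_2\|^2+O(\eta\Theta),\qquad \|y_i\|_N^2=a\|c_i\|^2+O(\eta\Theta)\quad(i=1,2).\tag{11}$$

The second estimate is the same operator bound applied to $(c_1,0)$ and $(0,c_2)$.

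*Step 3: the pairs $y_0,y_i$.* Let $X=N^{1/2}(I\otimes V)$. The matrices $\mathbb E[X^HX]=N^{(1)}\otimes I$ and $\mathbb E[XX^H]=\tau N$ have norm at most $a$ and trace at most $a^3$. Lemma 2 with $q=\lceil\log a\rceil$ gives $\mathbb E\|X\|\le C\sqrt{a\log a}$. Since $\|X\|$ is $1$-Lipschitz in $V$, Gaussian concentration gives $\|X\|^2\le Ca\log a$ except with probability $10^{-3}e^{-\tau}$.

Condition on a $V$ satisfying this bound and the first bound in (10). The space $\mathsf U_2'=\operatorname{Range}(K_2^{-1/2}\Lambda_2V)$ lies in $\mathsf U_2$ and has dimension at most $\tau$. On $\mathbb C^m\otimes(\mathbb C^\tau\oplus\mathsf U_2')$, define

$$B\big(f\otimes(u_0\oplus u_2)\big)=N^{1/2}\big(f\otimes(h^{-1/2}Vu_0+K_2^{1/2}u_2)\big).$$

Then $\|B\|^2\le C(a/h)\log a$, and $B(S\otimes I)$ sends $(c_0,c_2)$ to $N^{1/2}(y_0+y_2)$. By (7),

$$\|u_0\oplus u_2\|_\Sigma^2=h^{-1}\|Vu_0\|^2_{N^{(2)}}+2ah^{-1/2}\operatorname{Re}(u_0^HV^TK_2^{-1/2}u_2)+a\|u_2\|^2.$$

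The diagonal blocks of $\Sigma\succeq0$ have norms at most $2a$ and $a$, so $\|\Sigma\|\le3a$.

Apply Lemma 7 to $S$ with $\nu=3\tau$. Now $\beta/a\le C(\tau/h)\log a\,\log^2h$, which is arbitrarily small for large $C_1$. Using (10), and then exchanging the roles of $S$ and $V$, we get for $i=1,2$

$$\begin{aligned}\|y_0+y_i\|_N^2&=(\operatorname{tr}N)\|c\|^2+2aq_i+a\|c_i\|^2+O(\eta\Theta),\\ \|y_0\|_N^2&=(\operatorname{tr}N)\|c\|^2+O(\eta\Theta).\end{aligned}\tag{12}$$

*Step 4: summation.* We have used nine events, each failing with probability at most $10^{-3}e^{-\tau}$. On their intersection, insert (11) and (12) into the identity

$$\|y_0+y_1+y_2\|_N^2=\sum_{i<j}\|y_i+y_j\|_N^2-\sum_i\|y_i\|_N^2.$$

This gives

$$\|\Omega c\|^2_{Q:\Lambda}=\big[(\operatorname{tr}N)\|c\|^2+aq_1+aq_2\big]+a\sum_{i=1}^2\big(q_i+\|c_i\|^2\big)+O(\eta\Theta).$$

By (7), $d(\Lambda)=\operatorname{tr}N+a\sum_i\operatorname{tr}(\Lambda_iK_i^{-1})$. By (10), the bracket is therefore $d(\Lambda)\|c\|^2+O(\eta\Theta)$. Since $(\Lambda_i+\Lambda_i^2)K_i^{-1}=\Lambda_i$, the remaining sum equals $\|c\|_Z^2$, where

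$$Z=S^T\Lambda_1S\otimes I+I\otimes V^T\Lambda_2V.$$

Moreover $\Theta\le ah\|c\|^2+a\|c\|_Z^2$. Choose $\eta$ so that the total error is at most $\Theta/2$, and undo the scaling. Definition 4 implies $\lambda d(\Lambda)\ge ah(\lambda-\varepsilon)$. Hence, with probability at least $1-e^{-\tau}/100$,

$$\Omega^T(Q:\Lambda)\Omega\succeq\frac a2(h\lambda I+Z)-ah\varepsilon I.\tag{13}$$

Finally, take a sequence of these ridges converging to the given $(a,h)$-balanced ridge, with $\varepsilon\to0$. By the reverse Fatou lemma, (13) holds for infinitely many of them with probability at least $1-e^{-\tau}/100$. On that event, upper semicontinuity of the parallel sum gives (6). ∎

### A.4 The remaining theorems

**Proof of Theorem 2.** For large $C_1$ we have $\tau_+\ge C_2a_h\log(2a_h)$. By Lemma 3 and Theorem 1, part 1 holds for every $(a_h,h,\varepsilon)$-balanced ridge. It passes to the limit because

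$$v^HP_\Lambda v=\sup_x\big(2\operatorname{Re}(x^HFv)-\|x\|^2_{Q+\Lambda}\big)$$

is lower semicontinuous in $\Lambda$.

For part 2, put

$$D=\tau\zeta\lambda I+\zeta\,S^T\Lambda_1S\otimes I+\tau\,I\otimes V^T\Lambda_2V.$$

Let $\mathcal E$ be the event (6). Since $a_h\ge200h$ and $\tau,\zeta\le h$, on $\mathcal E$ we have

$$100D\preceq\Omega^T(Q:\Lambda)\Omega\preceq\Omega^TQ\Omega.\tag{14}$$

We claim that every bounded random vector $c=c(S,V)$ satisfies

$$\|\mathbb E[\Omega c]\|_\Lambda^2\le\mathbb E\|c\|_D^2.\tag{15}$$

Indeed, if $Y$ is a real random matrix with $\mathbb E[YY^T]=\alpha I$, then the Cauchy–Schwarz inequality gives $\|\mathbb E[Yu]\|^2\le\alpha\,\mathbb E\|u\|^2$ for every random $u$. Apply this with $(Y,u)$ equal to

$$(\Omega,\ \sqrt\lambda\,c),\qquad \big(I\otimes V,\ (\Lambda_1^{1/2}S\otimes I)c\big),\qquad \big(S\otimes I,\ (I\otimes\Lambda_2^{1/2}V)c\big).$$

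Adding the three inequalities gives (15).

Fix $v$, and put $z=Fv$ and $\tilde c=(\Omega^TQ\Omega)^\dagger\Omega^Tz$. For $R>0$ let

$$\mathcal E_R=\mathcal E\cap\{\|\tilde c\|\le R\},\qquad c=1_{\mathcal E_R}\tilde c,\qquad x=\mathbb E[\Omega c],\qquad \omega=\mathbb E[1_{\mathcal E_R}v^HPv].$$

Then $\omega=z^Hx=\mathbb E\|\Omega c\|_Q^2$. Jensen's inequality gives $\|x\|_Q^2\le\omega$, while (14) and (15) give $\|x\|_\Lambda^2\le\omega/100$. Since $z\in\operatorname{Range}(Q+\Lambda)$,

$$\omega^2=|z^Hx|^2\le(v^HP_\Lambda v)\,\|x\|^2_{Q+\Lambda}\le2\omega\,v^HP_\Lambda v.$$

Letting $R\to\infty$ gives $\mathbb E[1_{\mathcal E}P]\preceq2P_\Lambda$. Outside $\mathcal E$, use $P\preceq I$. ∎

**Proof of Theorem 3.** The kernel of $P_\Lambda$ is $\ker F$. By (3) and part 1 of Theorem 2,

$$\mathbb E\big[\|\xi_k^{t+1}\|^2\mid\xi_k^t\big]=\|\xi_k^t\|^2-(\xi_k^t)^H\mathbb E[P_k]\xi_k^t\le(1-\mu_h/40)\|\xi_k^t\|^2.$$

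Summing over $k$ and iterating proves the upper bound.

By part 2, some $\mathbb E[P_k]$ has an eigenvector $v\in\operatorname{Range}F_k^H$ with eigenvalue $\mu\le\min\{1,2\mu_h+e^{-\tau_-}\}$. Perturb a solution so that $\xi_k^0=v$, $\xi_{k'}^0=\bar v$, and all other errors vanish. If $k=k'$, then $F_k$ is real and we choose $v$ real. This defines a real $\mathcal X^0$ whose nearest solution is the one we perturbed. Since $P_{k'}=\overline{P_k}$, (3) gives

$$\mathbb E[\mathcal X^t-\mathcal X^\star]=(1-\mu)^t(\mathcal X^0-\mathcal X^\star).$$

Jensen's inequality proves the lower bound. ∎

**Proof of Theorem 4.** We have

$$\|(I-P)F^H\|_F^2=\sum_{i=1}^{mn}\operatorname{dist}_Q^2(e_i,\operatorname{Range}\Omega).\tag{16}$$

For an $(a_h,h,\varepsilon)$-balanced ridge, Lemma 4 and Markov's inequality show that (16) exceeds $160\operatorname{tr}(Q:\Lambda)$ with probability at most $0.05+0.05$. The bound passes to the limit as at the end of the proof of Lemma 5.

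For the lower bound, put $T=Q:\Lambda$, and let $P'$ be the orthogonal projector onto $\operatorname{Range}(T^{1/2}\Omega)$. Repeat the construction of $c,x,\omega$ in the proof of Theorem 2, with $T^{1/2},T,P'$ in place of $F,Q,P$ and with the same $\Lambda$. By (14) and (15), $\|x\|_T^2\le\|x\|_\Lambda^2\le\omega/100$. Since $\omega\le\|v\|\,\|x\|_T$, we get $\omega\le\|v\|^2/100$.

The event $\mathcal E$ fails with probability at most $1/100$, so $\mathbb E[P']\preceq I/50$. By Markov's inequality, $\operatorname{tr}(P'T)\le\frac12\operatorname{tr}T$ with probability at least $0.96$. Since $Q\succeq T$, the sum (16) is at least $\operatorname{tr}T-\operatorname{tr}(P'T)$, which proves the claim. ∎

## References

1. L. Tang, Y. Zhang, H. Li. On sketch-and-project methods for solving tensor equations. arXiv:2210.08241.
2. M. E. Kilmer, C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435 (2011).
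3. R. M. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36 (2015).
4. V. Simoncini. Computational methods for linear matrix equations. *SIAM Rev.* 58 (2016).
5. W. Bao, Z. Guo, W. Li, Y. Lv, J. Wang. A sketch-and-project method for solving the matrix equation AXB = C. arXiv:2306.03345.
6. M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
7. M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS* (2020).
8. D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.
9. P. Hu, Y. Hu, J. W. Ma, H. Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449.
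10. Sketched influence is damped influence plus sketch noise: what averaging projections can and cannot fix. arXiv:2612.47336.
11. R. Minster, Z. Li, G. Ballard. Parallel randomized Tucker decomposition algorithms. arXiv:2211.13028.
12. L. Beretta, C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094.
13. R. A. Meyer, H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952.
14. P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009.
15. L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69 (2004).
16. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS* (2015).
17. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53 (2011).
18. Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
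19. F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67 (2014). arXiv:1207.0235.
20. A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319 (2001).
21. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer (1991).
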